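\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cut}[1]{\lVert#1\rVert_{\square}}
\newcommand{\two}[1]{\lVert#1\rVert_{2}}
\newcommand{\mx}[1]{\lVert#1\rVert_{\infty}}
\newcommand{\spec}[1]{\lVert#1\rVert_{\mathrm{sp}}}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{Tensor Completion from Incoherence Alone,\\ Against a Semi-Random Adversary}
\author{Claude}
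\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incoherent low-rank matrix can be completed exactly from a nearly linear number of random entries. This holds whatever its condition number, and even if an adversary reveals further entries. For $n\times n\times n$ tensors, efficient algorithms are believed to need about $n^{3/2}$ entries. The known exact algorithms at this rate assume orthogonal or random components, or else good conditioning and uniform sampling.

We show that incoherence is enough. Given $n^{3/2}(\mu r\log n)^{O(1)}$ random entries of a $\mu$-incoherent tensor of multilinear rank $r$, mixed with any others chosen by an adversary, we recover the tensor to relative entrywise error $\eps$ in time $(m+n^2)(\mu r\log n)^{O(1)}\log(1/\eps)$. Here $m$ is the number of revealed entries. With $n^{5/3}$ in place of $n^{3/2}$, the time is nearly linear in $m$. The algorithm tolerates bounded noise and extends to every order.

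Our starting point is Cheng and Ge's reweighting of semi-random graphs. We extend it to hypergraphs, where finding a violated cut is intractable, by finding instead a violated test that has a short description.
\end{abstract}

\section{Introduction}

Data indexed by three or more attributes, such as a user, an item and a context, is often modeled by a low-rank tensor. Usually only a few entries are known, and tensor completion asks for the rest.

For matrices the theory is clean. Incoherence is the only assumption that nuclear norm minimization needs~\cite{CR09,Rec11}. The singular values play no role, and additional observations cannot hurt. For tensors the theory is less complete. Flattening an $n\times n\times n$ tensor into a matrix inherits these guarantees, but requires about $n^2$ entries. Several algorithms reduce this to about $n^{3/2}$, which appears to be the limit for polynomial time~\cite{BM16}. However, those that recover the tensor exactly all assume more than incoherence (see Section~\ref{sec:related}).

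In this paper we remove the extra assumptions, both on the tensor and on the way its entries are revealed.

\subsection{Semi-Random Tensor Completion}

Let $T:[n]^k\to\R$ be an unknown $\mu$-incoherent tensor of rank at most $r$ (Definition~\ref{def:inc}). We use the observation model that Cheng and Ge~\cite{CG18} introduced for matrices. First, each position joins a set $\Omega_0$ independently with probability $p$. An adversary who sees $T$ and $\Omega_0$ then picks any set $\Omega\supseteq\Omega_0$, and values $Y(x)$ with $|Y(x)-T(x)|\le\zeta$ for $x\in\Omega$. The algorithm receives $\Omega$, $Y$ and the parameters $\mu,r,p,\zeta$, but not $\Omega_0$. We write $m=|\Omega|$. The noiseless case is $\zeta=0$.

The extra entries are a real obstacle. The rank-two example of~\cite{CG18}, extended by a constant third mode, misleads the spectral initialization on which the fast tensor algorithms rely. We ask two questions. Does incoherence alone allow efficient exact completion from about $n^{k/2}$ entries? If so, can this be done quickly in the presence of the adversary?

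\subsection{Our Results}

We answer both questions positively. Cheng and Ge view $\Omega$ as a graph and reweight it until it resembles the complete bipartite graph. Their key observation is that a potential-function argument never has to locate $\Omega_0$: its existence guarantees progress at every step. We need the same operation for hypergraphs.

\begin{problem}[Reweighting a Hypergraph]\label{prob}
Given $\Omega\supseteq\Omega_0$, find a probability distribution $W$ on $\Omega$ that gives every box $S_1\times\dots\times S_k$ the mass $\prod_a(|S_a|/n)$, up to an additive error $\eta$.
\end{problem}

For graphs, an eigenvector shows how the current weights fail. For hypergraphs, no efficient way of finding a badly weighted box is known. Our solution is to allow other tests. The hidden set $\Omega_0$ passes every test whose description is much shorter than $|\Omega_0|$, so any such test is as useful as a box. We show that whenever some box is badly weighted, we can find a violated test described by about $n^{k/2}$ bits.

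\begin{theorem}[Reweighting (Informal)]
Let $k=3$. Up to factors $(\log n/\eta)^{O(1)}$, Problem~\ref{prob} can be solved in time $m+n^2$ when $pn^3\ge n^{3/2}$, and in time $m$ when $pn^3\ge n^{5/3}$.
\end{theorem}

The formal version is Theorem~\ref{thm:reweight}. It also lets us estimate any bounded low-rank tensor with small average error. In Section~\ref{sec:complete} we use incoherence to turn small average error into small entrywise error. Alternating the two steps gives our main result.

\begin{theorem}[Main]\label{thm:main}
Fix $k\ge3$ and let $q=\lceil k/4\rceil$. There is $P=(\mu r\log n)^{O(1)}$ such that the following holds for every integer $1\le b\le n^{(4q-k)/3}$ and every $2^{-n}\le\eps\le1/2$. If $p\ge P\sqrt b\,n^{-k/2}$, then in the semi-random model we can compute, with high probability, a factored tensor $X$ of rank at most $r$ with
\[
\mx{X-T}\le\eps\mx{T}+P\zeta .
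\]
The running time is $P\cdot(m+n^{2q}/b)\log(1/\eps)$.
\end{theorem}

The choice $b=1$ gives $Pn^{k/2}$ random entries at every order. For $k=3$, the choices $b=1$ and $b=\lfloor n^{1/3}\rfloor$ give the two bounds in the abstract. When $\zeta=0$, recovery is exact in the usual sense for iterative methods: the error decreases geometrically, and $p$ does not depend on $\eps$. The lower limit on $\eps$ is used only for a union bound over iterations.

To our knowledge, for odd $k$ no polynomial-time algorithm with this guarantee was known, even without noise and without an adversary. The exponent in $P$ is large and depends on $k$. We have not tried to optimize it.

\subsection{Related Work}\label{sec:related}

\paragraph{Tensor Completion.}
Barak and Moitra~\cite{BM16} and Montanari and Sun~\cite{MS18} obtain approximate recovery from about $n^{k/2}$ entries. The sum-of-squares method gives exact recovery for orthogonal components~\cite{PS17} and for random components~\cite{KP20}. These large semidefinite programs tolerate additional exact observations, and their dependence on $r$ is better than ours. Non-convex methods~\cite{JO14,XY19,CLPC19,LM20,TMPTC22} are faster. They are analyzed under uniform sampling, and they either assume good conditioning or pay polynomially for it in the sample size. The closest of these is due to Liu and Moitra~\cite{LM20}, whose nearly-linear time algorithm allows correlated components that are robustly linearly independent. The estimators of~\cite{YZ16,HZ21} avoid condition numbers, but are not known to be efficiently computable.

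\paragraph{Semi-Random Model.}
After~\cite{CG18}, reweighting was applied to linear systems~\cite{JLMSST23} and ranking~\cite{YCOM24}. Kelner, Li, Liu, Sidford and Tian~\cite{KLLST24} complete matrices to high accuracy in nearly-linear time, when entries are revealed independently with unknown probabilities at least $p$. By flattening, their result covers tensors with about $n^{\lceil k/2\rceil}$ entries. Our gain in sample size is thus a factor of about $\sqrt n$ at each odd order. We take from~\cite{KLLST23,KLLST24} the plan of alternating between progress on most indices and repair of the others. Capacity-constrained reweighting also appears in~\cite{KLLST24}. Our repair step uses no fresh samples, which is what an adaptive adversary requires.

\paragraph{Refutation and Learning.}
Our test is built from the Cauchy--Schwarz lifting and the heavy/light decomposition used to refute semi-random XOR formulas~\cite{AGK21}. Spectral sparsification of lifted graphs is used in~\cite{GHKM23}. That refutation yields improper learning is shown in~\cite{Vad17,KL18}. The use of short descriptions is Occam's razor~\cite{BEHW87}, and our potential argument is in the style of~\cite{TTV09}.

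\section{Preliminary}

\subsection{Notations}

The order $k\ge3$ is fixed, $n$ is large, and constants may depend on $k$. The parameters $q$ and $b$ are as in Theorem~\ref{thm:main}. ``With high probability'' (w.h.p.) means with probability $1-n^{-C}$, for a constant $C$ that we may take as large as needed. The adversary does not see the algorithm's coins. We count real arithmetic operations, and treat eigendecompositions of small matrices as exact. All accuracy parameters other than $\eps$ are at least $n^{-O(1)}$.

Tensors are functions on $[n]^k$. Norms of functions are normalized: $\two F^2=\E_xF(x)^2$ for uniform $x$, and $\mx F=\max_x|F(x)|$. For vectors in $\R^r$, $\|z\|$ is the ordinary Euclidean norm.

We write $\pi$ for the uniform distribution on $[n]^k$, and $\pi_S$ for the uniform distribution on a multiset $S$. For a signed measure $\nu$, let $\inner{\nu,F}=\sum_x\nu(x)F(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$, and let $\nu F$ be the pointwise product. The \emph{cut norm} is
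\[
\cut\nu=\max\{\inner{\nu,f_1\otimes\dots\otimes f_k}: f_a:[n]\to[-1,1]\}.
\]
The maximum is attained at sign vectors. For a matrix $M$ we likewise let $\cut M=\max A^\top MB$ over sign vectors $A,B$.

\subsection{Rank and Incoherence}

A tensor has (multilinear) \emph{rank} at most $r$ if it lies in $U_1\otimes\dots\otimes U_k$ for subspaces $U_a\subseteq\R^n$ of dimension at most $r$. This includes every sum of $r$ rank-one tensors. We store such a tensor in factored form, as $k$ bases and a core.

\begin{definition}[Incoherence]\label{def:inc}
Let $\mu\ge1$ and $s=\mu r$. A tensor $T$ of rank at most $r$ is $\mu$-incoherent if the subspaces can be chosen so that $\mx f^2\le s\two f^2$ for all $a$ and all $f\in U_a$.
\end{definition}

From now on $U_a$ denotes these subspaces for $T$. Equivalently, the squares of an orthonormal basis of $U_a$ sum to at most $s$ at each index. Hence $\mx g^2\le s^j\two g^2$ for $g$ in a tensor product of $j$ of the subspaces.

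Let $\cR$ be the set of all tensors $R$ of rank at most $2r$ with $\mx R\le1$. Members of $\cR$ need not be incoherent.

\subsection{Two Standard Tools}

\begin{lemma}[Matrix Bernstein~\cite{Tro12}]\label{lem:bern}
Let $X_t$ be independent random $V\times V$ matrices with $0\preceq X_t\preceq\lambda I$ and $\sum_t\E X_t\preceq I$. For $0<\xi\le1$, we have $\|\sum_t(X_t-\E X_t)\|\le\xi$ except with probability $2V\exp(-\xi^2/(3\lambda))$.
\end{lemma}

\begin{lemma}[Matrix Cut Norm]\label{lem:matrix}
Let $M$ have $e\le n^{O(1)}$ nonzero entries, with $\sum|M_{uv}|\le1$ and $\cut M\ge\eta$. In time $e(\log n/\eta)^{O(1)}$ we can find, w.h.p., signs $A,B$ for its nonempty rows and columns with $A^\top MB=\Omega(\eta/\log n)$.
\end{lemma}

Lemma~\ref{lem:matrix} is a weak form of known results~\cite{AN06,AK16,JST21}. We include a proof in Appendix~\ref{app:reweight}.

\section{Reweighting the Observed Hypergraph}\label{sec:reweight}

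In this section we solve Problem~\ref{prob}. Along with the weights, we build a bounded function $H$ that imitates the weighted observations. Throughout the section, $\poly$ stands for $(r\log n/\eta)^{O(1)}$, and $\gamma=c_0\eta^3/\log n$ for a small constant $c_0>0$.

\begin{theorem}[Our Reweighting Algorithm]\label{thm:reweight}
Let $0<\eta<1/10$ and $p\ge\poly\cdot\sqrt b\,n^{-k/2}$. Let $R\in\cR$ and $Z:\Omega\to[-1,1]$ satisfy $|Z-R|\le\gamma/4$ on $\Omega$. Both may depend on $\Omega_0$ and $\Omega$. Given $\Omega$ and $Z$, w.h.p.\ Algorithm~\ref{alg} runs in time $\poly\cdot(m+n^{2q}/b)$ and returns a distribution $W$ on $\Omega$ and a function $H:[n]^k\to[-1,1]$ with
\[
\cut{W-\pi}\le3\eta,\qquad\cut{WZ-\pi H}\le3\eta .
\]
Each value of $H$ can be computed in time $\poly$.
\end{theorem}

Problem~\ref{prob} is the case $r=1$ and $R=Z=0$, with $\eta/3$ in place of $\eta$. We use two lemmas. The first finds a violated test in a small family. The second says that the hidden set passes all tests in such a family.

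\begin{lemma}[Tests with Short Descriptions]\label{lem:test}
There is a randomized procedure \textsc{Test}, part of whose coins form a seed $\omega$, with the following properties. For each $\omega$ there is a family $\cH_\omega$ of functions $[n]^k\to\{0,\pm1\}$, not depending on the input, with
\[
\log|\cH_\omega|\le\poly\cdot\sqrt b\,n^{k/2}.
\]
On input $\nu$ with $\|\nu\|_1\le1$, the procedure runs in time $\poly\cdot(|\mathrm{supp}\,\nu|+n^{2q}/b)$. It returns either nothing, or some $h\in\cH_\omega$ with $\inner{\nu,h}\ge\gamma$ that can be evaluated in time $O(\log n)$. If $\cut\nu\ge\eta$, it returns such an $h$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:fool}
Let $p$ be as in Theorem~\ref{thm:reweight} and fix $\omega$. W.h.p.\ over $\Omega_0$, we have $|\Omega_0|\ge pn^k/2$ and $|\inner{\pi_{\Omega_0}-\pi,Fh}|\le\gamma/4$ for all $F\in\cR$ and all $h\in\cH_\omega$.
\end{lemma}

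\begin{algorithm}[h]
\caption{Reweight $\Omega$ and build a dense model of $Z$.}\label{alg}
$W=\pi_\Omega$, $H=0$\;
\While{true}{
Draw a multiset $\Gamma$ of $\lceil pn^k\rceil$ independent uniform positions\;
\uIf{\textnormal{\textsc{Test}}$((W-\pi_\Gamma)/2)$ returns $h$}{$g=h$, $h'=0$\;}
\uElseIf{\textnormal{\textsc{Test}}$((WZ-\pi_\Gamma H)/2)$ returns $h$}{$g=Zh$, $h'=h$\;}
\Else{\Return{$(W,H)$}\;}
Multiply $W$ by $\exp(-\gamma g/2)$ and normalize\;
Add $\gamma h'/2$ to $H$ and clip its values to $[-1,1]$\;
}
\end{algorithm}

Each call to \textsc{Test} uses fresh coins. The function $H$ is stored as its list of updates. The sample $\Gamma$ only stands in for $\pi$, so no observations are needed there. We prove the two lemmas in Appendix~\ref{app:reweight}, and first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Consider the first $O(\log n/\gamma^2)$ rounds. W.h.p., the following hold in all of them.
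\begin{enumerate}
\item[(1)] Every call to \textsc{Test} on an input of cut norm at least $\eta$ returns a function.
\item[(2)] Lemma~\ref{lem:fool} holds for every seed used. This is because the seeds are independent of $\Omega_0$.
\item[(3)] We have $|\inner{\pi_\Gamma-\pi,Ff}|\le\gamma/4$ whenever $F\in\{1,H\}$ and $f$ is a product of sign vectors or lies in one of this round's two families. This follows from Hoeffding's inequality and a union bound, since $\Gamma$ is independent of the current $H$ and of the seeds.
\end{enumerate}
We claim that every round that makes an update satisfies
\begin{equation}\label{eq:gain}
\inner{W-\pi_{\Omega_0},g}+\inner{\pi,(R-H)h'}\ge\gamma .
\end{equation}
In the first branch, (3) gives $\inner{W,h}\ge\inner{\pi,h}+7\gamma/4$, while (2) gives $\inner{\pi_{\Omega_0},h}\le\inner{\pi,h}+\gamma/4$. In the second branch, (3) gives $\inner{W,Zh}\ge\inner{\pi,Hh}+7\gamma/4$, while (2) and the bound on $|Z-R|$ give $\inner{\pi_{\Omega_0},Zh}\le\inner{\pi,Rh}+\gamma/2$. Subtracting proves \eqref{eq:gain} in both cases.

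We measure progress against the hidden set, using the potential
\[
\Phi=\mathrm{KL}(\pi_{\Omega_0}\,\|\,W)+\tfrac12\two{H-R}^2\ge0 .
\]
Initially $\Phi\le k\log n+1$. Since $|g|\le1$, Hoeffding's lemma bounds the change in the first term by
\[
\tfrac\gamma2\inner{\pi_{\Omega_0},g}+\log\inner{W,e^{-\gamma g/2}}\le-\tfrac\gamma2\inner{W-\pi_{\Omega_0},g}+\tfrac{\gamma^2}8 .
\]
Clipping can only move $H$ closer to $R$, so the second term changes by at most $-\frac\gamma2\inner{\pi,(R-H)h'}+\frac{\gamma^2}8$. By \eqref{eq:gain}, $\Phi$ drops by at least $\gamma^2/4$. The algorithm therefore stops within $O(\log n/\gamma^2)$ rounds.

When it stops, (1) and (3) bound both cut norms in the theorem by $2\eta+\gamma/4\le3\eta$. The time bounds follow from Lemma~\ref{lem:test} and $|\Gamma|=O(m)$.
\end{proof}

\subsection{From Weights to Low-Rank Estimates}

Weights that are accurate on boxes remain accurate after multiplication by a bounded low-rank tensor. This plays the role of the Khatri--Rao inequality in~\cite{CG18}.

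\begin{lemma}\label{lem:product}
For every signed measure $\nu$ and every $R\in\cR$, we have $\cut{\nu R}\le(2r)^k\cut\nu$.
\end{lemma}
\begin{proof}
In each mode, take a basis matrix of the subspace of $R$ and select a square set of rows with the largest absolute determinant. Change basis so that these rows form the identity. By Cramer's rule, all entries of the new basis lie in $[-1,1]$. The coefficients of $R$ in the product basis are entries of $R$. So $R$ is a sum of at most $(2r)^k$ products of $[-1,1]$-valued vectors. Such products are closed under pointwise multiplication.
\end{proof}

Unlike $R$, the function $H$ can be queried anywhere. This lets us extract a low-rank tensor by sampling whole fibers, as in~\cite{FKV04}. The next lemma is proved in Appendix~\ref{app:reweight}.

\begin{lemma}\label{lem:round}
For $0<\beta<1$ there is $\eta'=(\beta/(r\log n))^{O(1)}$ with the following property. Suppose $\mx H\le1$, $R\in\cR$ and $\cut{\pi(H-R)}\le\eta'$. With $n(1/\eta')^{O(1)}$ time and queries to $H$, we can find w.h.p.\ a factored tensor $\hat R$ of rank at most $1/\eta'$ with $\two{\hat R-R}\le\beta$.
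\end{lemma}

\begin{corollary}\label{cor:coarse}
For $0<\beta<1$ there is $\eta=(\beta/(r\log n))^{O(1)}\le\beta$ such that, under the hypotheses and within the time bound of Theorem~\ref{thm:reweight}, we can find w.h.p.\ a factored tensor $\hat R$ of rank $\poly$ with $\two{\hat R-R}\le\beta$.
\end{corollary}
\begin{proof}
Write $\pi(H-R)=(\pi H-WZ)+W(Z-R)+(W-\pi)R$. By Theorem~\ref{thm:reweight} and Lemma~\ref{lem:product}, its cut norm is at most $3\eta+\gamma/4+3(2r)^k\eta\le7(2r)^k\eta$. Now apply Lemma~\ref{lem:round}.
\end{proof}

\section{Application to Exact Tensor Completion}\label{sec:complete}

We would like to apply Corollary~\ref{cor:coarse} repeatedly to the residual. However, it needs an entrywise bound and returns only an average one. The next theorem closes this gap.

\begin{theorem}[From Average to Entrywise Error]\label{thm:repair}
There is $\Lambda=(s\log n)^{O(1)}$ such that the following holds w.h.p.\ over $\Omega_0$ if $pn^{k-1}\ge\Lambda\sqrt n$. Given any factored tensor $X$ of rank at most $r$ and any $\delta>0$ with $\two{X-T}\le\delta$ and $\zeta\le\delta$, we can compute w.h.p., in time $\Lambda m$, a factored tensor $X'$ of rank at most $r$ with $\mx{X'-T}\le\Lambda\delta$.
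\end{theorem}

We keep the core of $X$ and refit each row of each factor from the observations in its slice. An observation is misleading if it involves an inaccurate row in another mode, and the adversary can add many of these. However, they all involve the same small set of rows. We show that discarding a somewhat larger set is enough, and that most slices survive this loss.

Call a pair $(a,i)\in[k]\times[n]$ a \emph{vertex}. A position $x$ \emph{avoids} a vertex set $B$ if $(a,x_a)\notin B$ for all $a$. Let $x_{-a}$ be $x$ without its $a$-th coordinate. Put $\bar d=pn^{k-1}$ and $\alpha=1/(4s^{k-1})$. The following two lemmas are proved in Appendix~\ref{app:complete}.

\begin{lemma}[Most Slices Survive]\label{lem:slice}
Let $\alpha\bar d\ge C\log n$ for a large constant $C$. W.h.p., the following holds for every mode $a$ and every set $B$ of at most $\alpha n/6$ vertices outside mode $a$. For all but $C|B|\log n/(\alpha\bar d)$ indices $i$, every $g\in\bigotimes_{a'\ne a}U_{a'}$ satisfies
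\[
\two g\le3\max\{|g(x_{-a})|: x\in\Omega_0,\ x_a=i,\ x\text{ avoids }B\}.
\]
\end{lemma}

\begin{lemma}[Regression with Shared Outliers]\label{lem:outlier}
Fix a mode $a$. We are given $\sigma,\tau>0$, axis-parallel boxes $K_1,\dots,K_n$ of dimension at most $r$, and for each $x\in\Omega$ an affine function $\varphi_x$ that varies by at most $n\tau$ on $K_{x_a}$. Suppose there exist points $z_i^\star\in K_i$ and a set $S$ of at most $\sigma$ vertices outside mode $a$, such that $|\varphi_x(z^\star_{x_a})|\le\tau$ for all $x\in\Omega$ avoiding $S$.

Then w.h.p., in time $(m+n)(r\log n)^{O(1)}$, we can find points $z_i\in K_i$ and a set $B$ of vertices outside mode $a$, such that $|\varphi_x(z_{x_a})|\le2\tau$ for all $x\in\Omega$ avoiding $B$. Moreover $|B\cup S|\le\kappa\sigma$, where $\kappa=O(r^4\log^3n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Assume the event of Lemma~\ref{lem:slice}.

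\emph{The target.} Write $X(x)=G(\hat u_1(x_1),\dots,\hat u_k(x_k))$. Here $G$ is a multilinear form, and $\hat u_a:[n]\to\R^{r_a}$ has $r_a\le r$ orthonormal coordinate functions. Let $|z|_a$ be the Frobenius norm of $G$ with $z$ substituted in slot $a$. After rotating each basis, $|z|_a^2=\sum_t\lambda_{a,t}^2z_t^2$ with $\lambda_{a,t}\ge0$. Measuring errors in these seminorms is what removes the condition number.

Let $\Pi_a$ be the projection onto $U_a$, and let $u_a^\star=\Pi_a\hat u_a$, taken coordinatewise. Define
\[
X^\star=(\Pi_1\otimes\dots\otimes\Pi_k)X,\qquad\text{so that}\qquad X^\star(x)=G(u_1^\star(x_1),\dots,u_k^\star(x_k)).
\]
Since $T$ is fixed by the projections, incoherence gives
\begin{equation}\label{eq:target}
\mx{X^\star-T}\le s^{k/2}\delta,\qquad
\E_i\,|\hat u_a(i)-u_a^\star(i)|_a^2=\two{(I-\Pi_a)X}^2\le\delta^2 .
\end{equation}
It also bounds each coordinate of $u^\star_a(i)$ by $\sqrt s$. So $u_a^\star(i)$ lies in the known box
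\[
K_{a,i}=\{z:\ |z_t|\le\sqrt s\ \text{ and }\ \lambda_{a,t}|z_t-\hat u_a(i)_t|\le\sqrt n\,\delta\ \text{ for all }t\}.
\]
Points of these boxes have norm at most $\sqrt{rs}$. With $M=(rs)^{k/2}$, telescoping gives for all such points
\begin{equation}\label{eq:lip}
|G(z_1,\dots,z_k)-G(z_1',\dots,z_k')|\le M\sum_a|z_a-z_a'|_a .
\end{equation}

We maintain rows $u_a(i)\in K_{a,i}$. Call them \emph{$(\theta,\sigma)$-accurate} if $|u_a(i)-u_a^\star(i)|_a\le\theta$ for all but at most $\sigma$ vertices. Initially, let $u_a(i)$ be the point of $K_{a,i}$ nearest to $\hat u_a(i)$. In each coordinate it is at least as close to $u^\star_a(i)$ as $\hat u_a(i)$ is. By \eqref{eq:target} and Markov's inequality, these rows are $(\theta_0,\sigma_0)$-accurate for
\[
\sigma_0=\alpha n/(6\kappa),\qquad\theta_0=\delta\sqrt{6k\kappa/\alpha}.
\]

\emph{One sweep.} Suppose the rows are $(\theta,\sigma)$-accurate, with $\theta\ge\delta$ and $\sigma\le\sigma_0$. Put $\tau=(k+1)M\theta$. We compute $(10\tau,\sigma/\sqrt n)$-accurate rows, treating each mode $a$ separately and always using the old rows in the other modes.

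Let $S$ be the set of inaccurate vertices outside mode $a$. With $z\in K_{a,x_a}$ in slot $a$, define
\begin{align*}
\varphi_x(z)&=G(u_1(x_1),\dots,z,\dots,u_k(x_k))-Y(x),\\
\varphi^\star_x(z)&=G(u^\star_1(x_1),\dots,z,\dots,u^\star_k(x_k))-X^\star(x).
\end{align*}
If $x\in\Omega$ avoids $S$, then \eqref{eq:target} and \eqref{eq:lip} give
\begin{equation}\label{eq:close}
|\varphi_x(z)-\varphi_x^\star(z)|\le(k-1)M\theta+s^{k/2}\delta+\zeta\le\tau .
\end{equation}
Also $\varphi^\star_x(u_a^\star(x_a))=0$, and each $\varphi_x$ varies by at most $2M\sqrt{rn}\,\delta\le n\tau$ on its box. So Lemma~\ref{lem:outlier} applies with $z_i^\star=u_a^\star(i)$. Let $z_i$ and $B$ be its output. The $z_i$ are the new rows.

We have $|B\cup S|\le\kappa\sigma\le\alpha n/6$. Take an index $i$ that is not exceptional for $B\cup S$ in Lemma~\ref{lem:slice}, and put $w=z_i-u_a^\star(i)$. The function
\[
g(x_{-a})=G(u_1^\star(x_1),\dots,w,\dots,u_k^\star(x_k))
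\]
lies in $\bigotimes_{a'\ne a}U_{a'}$, and equals $\varphi_x^\star(z_i)$ when $x_a=i$. By \eqref{eq:close}, $|g|\le3\tau$ at all observed positions of this slice that avoid $B\cup S$. Hence $\two g\le9\tau$.

Define $\hat g$ in the same way with $\hat u$ in place of $u^\star$. Then $\two{\hat g}=|w|_a$, and $g$ is the projection of $\hat g$ onto $\bigotimes_{a'\ne a}U_{a'}$. Moreover, $\hat g$ is the contraction of $X$ in mode $a$ with the function $\inner{w,\hat u_a(\cdot)}$, whose norm is $\|w\|\le2\sqrt{rs}$. The same contraction of $T$ lies in $\bigotimes_{a'\ne a}U_{a'}$. Therefore $\two{\hat g-g}\le2\sqrt{rs}\,\delta\le\tau$, and $|w|_a\le10\tau$.

Over all modes, at most $kC\kappa\sigma\log n/(\alpha\bar d)$ vertices are exceptional. This is at most $\sigma/\sqrt n$ once $\Lambda\ge kC\kappa\log n/\alpha$.

\emph{Conclusion.} After two sweeps, at most $\sigma_0/n<1$ vertices are inaccurate. So every row is within $\theta_2=(10(k+1)M)^2\theta_0$ of its target. Output $X'(x)=G(u_1(x_1),\dots,u_k(x_k))$. By \eqref{eq:target} and \eqref{eq:lip},
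\[
\mx{X'-T}\le kM\theta_2+s^{k/2}\delta\le\Lambda\delta .
\]
The work consists of $2k$ calls to Lemma~\ref{lem:outlier}, each with $O(mr^k)$ operations to form the $\varphi_x$.
\end{proof}

We can now combine the two steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Lambda$ from Theorem~\ref{thm:repair} and set $\beta=1/(2k\Lambda)$. Take $\eta$, and hence $\gamma$, from Corollary~\ref{cor:coarse}. Choose $P$ large enough for both results to apply. This is possible because $k\ge3$ gives $pn^{k-1}\ge P\sqrt n$.

We maintain a tensor $X$ of rank at most $r$ and a number $\Delta\ge\mx{X-T}$. Start with $X=0$ and $\Delta=3s^{k/2}(\max_\Omega|Y|+\zeta)$. This is valid by incoherence and Lemma~\ref{lem:slice} with $B=\emptyset$. Stop if $\Delta\le4\zeta/\gamma$.

Otherwise, $R=(T-X)/\Delta$ lies in $\cR$. Let $Z$ be $(Y-X)/\Delta$ clipped to $[-1,1]$, so that $|Z-R|\le\gamma/4$ on $\Omega$. Corollary~\ref{cor:coarse} gives a tensor $\tilde X=X+\Delta\hat R$ with $\two{\tilde X-T}\le\beta\Delta$.

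Project $\tilde X$ in each mode onto the top $r$ singular vectors of the corresponding flattening. This is the truncated higher-order SVD, and it can be computed on the factored form. Since $T$ has rank at most $r$, each projection alone moves $\tilde X$ by at most $\beta\Delta$, and together they move it by at most $\sqrt k\beta\Delta$. The result is within $(1+\sqrt k)\beta\Delta\le k\beta\Delta$ of $T$. Also $\zeta\le k\beta\Delta$. Theorem~\ref{thm:repair} with $\delta=k\beta\Delta$ now returns a new $X$ with $\mx{X-T}\le\Delta/2$, and we halve $\Delta$.

After at most $\lceil\log_2(3s^{k/2}/\eps)\rceil$ iterations, $\Delta\le\max\{\eps(\mx T+2\zeta),\,4\zeta/\gamma\}$. Both steps allow their inputs to depend on $\Omega_0$, so we can reuse the observations in every iteration. A union bound over the $O(n)$ iterations completes the proof.
\end{proof}

\section{Conclusions}

We showed that about $n^{k/2}$ random entries suffice to complete any incoherent low-rank tensor efficiently, regardless of its conditioning and of any further entries revealed. The main tool is a reweighting algorithm that does not search for a violated box. It only needs a violated test with a short description, because the hidden random set passes all of those.

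Two questions remain. For $k=3$, our running time is nearly linear when there are $n^{5/3}$ random entries, and we do not know whether this is possible with $n^{3/2}$. It would also be interesting to match the linear dependence on $r$ that is known for orthogonal tensors.

\appendix

\section{Omitted Proofs from Section~\ref{sec:reweight}}\label{app:reweight}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We construct several candidates $h$, compute $\inner{\nu,h}$ for each, and return one that reaches $\gamma$, if there is any. Suppose $\cut\nu\ge\eta$. Then $\|\nu\|_1\ge\eta$. After rescaling to $\|\nu\|_1=1$, it suffices to reach $\Omega(\eta^2/\log n)$.

\emph{Cells and heavy lines.} Group the coordinates as $x=(i,j,l)\in I\times J\times L$, where $|J|=|L|=N=n^q$ and $|I|=n^{k-2q}$. Split each of $J$ and $L$ into $b$ fixed blocks of size at most $2N/b$. A \emph{cell} is a set $\{i\}\times J'\times L'$, where $J'$ and $L'$ are blocks. There are $\ell=n^{k-2q}b^2$ cells. For a small constant $c_1$ and a large constant $C_1$, put
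\[
V=4N^2/b,\qquad\xi=c_1\eta^2/\log n,\qquad d=\Big\lceil C_1\sqrt{V/\ell}\,(\log n)^{3/2}/\xi\Big\rceil .
\]
The upper bound on $b$ gives $\ell\le V$. Hence
\begin{equation}\label{eq:sizes}
\ell d\le\poly\cdot\sqrt b\,n^{k/2},\qquad\ell d^2\le\poly\cdot n^{2q}/b .
\end{equation}

Let $D=|\nu|$, and let $D_c$ be $D$ conditioned on a cell $c$ of positive mass. Call the pair $(c,j)$ a \emph{heavy line} if $j$ has probability more than $1/d$ under $D_c$. Define heavy lines $(c,l)$ likewise. There are at most $2\ell d$ heavy lines. A position $(i,j,l)$ in cell $c$ has type $J$ if $(c,j)$ is heavy. Otherwise it has type $L$ if $(c,l)$ is heavy, and otherwise it is \emph{light}. For some product of sign vectors $u(i)v(j)w(l)$, one of the three types contributes at least $\eta/3$ to $\inner{\nu,u\otimes v\otimes w}$. We build candidates for each type.

\emph{Heavy types.} Regard the type-$J$ part of $\nu$ as a matrix, with rows indexed by heavy lines $(c,j)$ and columns indexed by $l$. If this type contributes $\eta/3$, the matrix has cut norm at least $\eta/3$, because $c$ determines $i$. Lemma~\ref{lem:matrix} gives signs $A,B$. Let $h(x)=A(c,j)B(l)$ on positions of type $J$, and $h(x)=0$ elsewhere. (Here and below, empty rows and columns get the value $0$.) Then $\inner{\nu,h}=\Omega(\eta/\log n)$. Type $L$ is treated in the same way.

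\emph{The light type.} Let $z(x)$ be the sign of $\nu(x)$ on light positions, and $0$ elsewhere. Define a lifted matrix $K$. Its rows are the pairs $(j,j')$ lying in a common block, and its columns are the pairs $(l,l')$ lying in a common block. There are at most $V$ rows and columns in total. Its entries are determined by
\[
A^\top KB=\E_c\,\E_{x,x'\sim D_c}\big[z(x)z(x')A(j,j')B(l,l')\big],
\]
where $c$ has probability $D(c)$, and $x=(i,j,l)$ and $x'=(i,j',l')$ are independent given $c$. Suppose the light type contributes $\eta/3$. Taking $A=v\otimes v$ and $B=w\otimes w$, Cauchy--Schwarz gives
\[
\cut K\ge\E_c\big(\E_{D_c}[z(x)v(j)w(l)]\big)^2\ge\eta^2/9 .
\]

Signs for the rows of $K$ may take too many bits to write down. We therefore compute them from a small sample. Perform $\ell$ independent trials. In each, draw a cell $c$, and then two lists of $d$ independent positions from $D_c$. Define $\hat K$ like $K$, averaging over the $\ell d^2$ pairs $(x,x')$ that take one position from each list of a trial. We claim that w.h.p.
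\begin{equation}\label{eq:sparsify}
\cut{\hat K-K}\le3\xi .
\end{equation}

To see this, associate with trial $t$ the signed Laplacian
\[
\cL_t=\frac1{\ell d^2}\sum_{x,x'\text{ both light}}\chi_{x,x'}\chi_{x,x'}^\top,\qquad
\chi_{x,x'}=e_{(j,j')}-z(x)z(x')\,e_{(l,l')} .
\]
In one list, the number of light positions with a given $j$, or a given $l$, is binomial with mean at most $1$. So w.h.p.\ all these numbers are $O(\log n)$. In that case each vertex of the lifted graph meets $O(\log^2n)$ pairs of the trial, and $\|\cL_t\|=O(\log^2n/(\ell d^2))$. Let $\cL_t'$ equal $\cL_t$ in that case and $0$ otherwise, and let $\cL'=\sum_t\E\cL_t'$.

Apply Lemma~\ref{lem:bern} to the matrices $\cL_t'$ conjugated by $(\cL'+I/V)^{-1/2}$. Their norms are $O(V\log^2n/(\ell d^2))=O(\xi^2/(C_1^2\log n))$. Thus w.h.p., for all vectors $y$ with entries in $[-1,1]$,
\[
\Big|y^\top\Big(\sum_t\cL'_t-\cL'\Big)y\Big|\le\xi\,y^\top(\cL'+I/V)y\le5\xi .
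\]
W.h.p.\ no trial is truncated. Truncation changes the expected quadratic form by at most four times the probability that a trial is truncated, which is less than $\xi$. So $y^\top(\sum_t\cL_t)y$ is within $6\xi$ of its mean for all such $y$. Its value at $y=(A,-B)$ minus its value at $y=(A,B)$ is $4A^\top\hat KB$, and $\E\hat K=K$. This proves \eqref{eq:sparsify}.

Run Lemma~\ref{lem:matrix} on $\hat K$ with parameter $\eta^2/10$, using the seed $\omega$ as its coins. If $c_1$ is small enough, \eqref{eq:sparsify} shows that its output satisfies $A^\top KB\ge\gamma_1$ for some $\gamma_1=\Omega(\eta^2/\log n)$. For each cell $c$ of positive mass, draw an \emph{anchor} $x_c=(i,j_c,l_c)$ from $D_c$. For light $x=(i,j,l)$ in that cell, set
\[
h(x)=z(x_c)\,A(j,j_c)\,B(l,l_c),
\]
and set $h=0$ at all other positions. Over the choice of anchors, $\E\inner{\nu,h}=A^\top KB$. Since $\inner{\nu,h}\le1$, it is at least $\gamma_1/2$ with probability at least $\gamma_1/2$. Trying $O(\log n/\gamma_1)$ choices of anchors succeeds w.h.p.

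\emph{Counting.} A heavy candidate is determined by the heavy lines and $O(\ell d+N)$ values in $\{0,\pm1\}$. Given $\omega$, a light candidate is determined by the heavy lines, the sampled positions, the anchors, and the values of $z$ at those positions. In particular, $A$ and $B$ need not be recorded, because they can be recomputed. Each candidate thus has a description of $O((\ell d+N)\log n)$ bits. Let $\cH_\omega$ consist of all functions with such a description. The bounds on $\log|\cH_\omega|$ and on the running time follow from \eqref{eq:sizes} and $N\le n^{k/2}$. Evaluating $h$ takes a constant number of table lookups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
The size bound is a Chernoff bound. In orthonormal bases, a member of $\cR$ has factor entries at most $\sqrt n$ and core entries at most $1$ in absolute value. Rounding them to multiples of $n^{-O(1)}$ gives a $\gamma/16$-net of $\cR$ in $\mx\cdot$. The logarithm of its size is $O((nr+r^k)\log n)$.

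Conditioned on its size, $\Omega_0$ is a uniform sample without replacement. For $F$ in the net and $h\in\cH_\omega$, Hoeffding's inequality bounds the probability of a deviation above $\gamma/8$ by $2\exp(-\Omega(\gamma^2pn^k))$. Our choice of $p$ allows a union bound over all such pairs. Passing from the net to $\cR$ adds at most $\gamma/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\spec F$ be the maximum of $\inner{\pi F,f_1\otimes\dots\otimes f_k}$ over $\two{f_a}\le1$. Projecting in a mode does not increase it. If $F$ has rank at most $D$, then expanding in orthonormal bases gives $\two F\le D^{k/2}\spec F$.

Split each $f_a$ according to whether $|f_a|\le t$. The large part has mean absolute value at most $1/t$. Hence $\spec{H-R}\le t^k\eta'+2k/t$. Choosing $t=(\eta')^{-1/(k+1)}$ gives
\[
\spec{H-R}\le\xi':=(2k+1)(\eta')^{1/(k+1)}.
\]

For each mode $a$, query $D$ uniformly random fibers $H_y=H(\cdot,y)$ in that mode, and let $Q_a$ project onto their span. The empirical mean of $H_y\otimes H_y$ is within expected Hilbert--Schmidt distance $1/\sqrt D$ of $\E_yH_y\otimes H_y$. By McDiarmid's inequality, w.h.p.\ the distance is at most $\xi^2:=O(\sqrt{\log n/D})$. So every unit function $f$ orthogonal to the sampled fibers has $\E_y(\E_i H_y(i)f(i))^2\le\xi^2$. This gives $\spec{(I-Q_a)H}\le\xi$, and so $\spec{(I-Q_a)R}\le\xi+\xi'$.

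Let $Q=Q_1\otimes\dots\otimes Q_k$. Since $(I-Q_a)R$ has rank at most $2r$,
\[
\two{QH-R}\le\two{Q(H-R)}+\sum_a\two{(I-Q_a)R}\le D^{k/2}\xi'+k(2r)^{k/2}(\xi+\xi').
\]
Choose first $D=(r\log n/\beta)^{O(1)}$ and then $\eta'\le1/D$ to make this at most $\beta/2$. In an orthonormal product basis, $QH$ has at most $D^k$ coefficients. Each is the mean of a random variable that has second moment at most $1$ and costs one query to sample. Estimate each to within $\beta/(2D^{k/2})$ by a median of means, and let $\hat R$ be the resulting tensor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Remove empty rows and columns. Rescale $M$ and $\eta$ together so that $\sum|M_{uv}|=1$. Let $\bar M=\frac12\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, let $d_u=\sum_v|\bar M_{uv}|$, and let $D=\mathrm{diag}(d)$. The matrix $N=D^{-1/2}\bar MD^{-1/2}$ has norm at most $1$. If $y^\star$ is an optimal sign vector, then $\rho^\star=D^{1/2}y^\star y^{\star\top}D^{1/2}$ is a density matrix with diagonal $d$ and $\mathrm{tr}(N\rho^\star)\ge\eta$.

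Put $\xi=(\eta/100)^2$ and run matrix multiplicative weights, with $\rho\propto\exp(\frac\xi4\sum_tF_t)$. In each step, estimate $\mathrm{tr}(N\rho)$ to within $\xi/4$, and compute an estimate $\tilde d$ of the diagonal of $\rho$ to within $\xi/4$ in $\ell_1$. Taylor expansion and random projection do this w.h.p.\ in time $e(\log n/\eta)^{O(1)}$~\cite{AK16}. If the first estimate is below $\eta-\xi$, take $F_t=N$. Otherwise, if $\|d-\tilde d\|_1>\xi$, take $F_t=\mathrm{diag}(\mathrm{sign}(d-\tilde d))$. Otherwise stop.

Each step has $\mathrm{tr}(F_t(\rho^\star-\rho))\ge3\xi/4$. The regret bound of~\cite{AK16} limits the sum of these quantities over $t$ steps to $\xi t/4+O(\log n/\xi)$. So we stop within $O(\log n/\xi^2)$ steps. At that point $\mathrm{tr}(N\rho)\ge\eta-2\xi$ and $\sum_u|\rho_{uu}-d_u|\le2\xi$.

Let $\Pi$ project onto the coordinates with $\rho_{uu}\le2d_u$. The other coordinates carry trace at most $4\xi$, so $\rho-\Pi\rho\Pi$ has trace norm at most $4\sqrt\xi$. For a standard Gaussian vector $g$, put $y=D^{-1/2}\Pi\rho^{1/2}g$. Then $y^\top\bar My$ has mean at least $\eta/2$ and second moment at most $3$. By the Paley--Zygmund inequality, it is at least $\eta/4$ with probability $\Omega(\eta^2)$. Each coordinate of $y$ has variance at most $2$, so $\mx y=O(\sqrt{\log n})$ w.h.p. Take the best of $O(\log n/\eta^2)$ draws and scale it into the unit cube. Finally, replace its two halves in turn by the best sign vectors, which cannot decrease the bilinear form.
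\end{proof}

\section{Omitted Proofs from Section~\ref{sec:complete}}\label{app:complete}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
W.h.p.\ every slice contains at most $2\bar d$ positions of $\Omega_0$. Let $\psi(y)$ list the values at $y$ of an orthonormal basis of $\bigotimes_{a'\ne a}U_{a'}$, so that $\|\psi(y)\|^2\le s^{k-1}$. Apply Lemma~\ref{lem:bern} to the matrices $\mathbf 1[x\in\Omega_0]\psi(x_{-a})\psi(x_{-a})^\top/\bar d$ with $x_a=i$. W.h.p., for all $a$, $i$ and $g$,
\begin{equation}\label{eq:embed}
\sum_{x\in\Omega_0,\,x_a=i}g(x_{-a})^2\ge\frac{\bar d}2\two g^2 .
\end{equation}

Call $i$ \emph{exceptional} if at least $\alpha\bar d$ positions of $\Omega_0$ in its slice fail to avoid $B$. If $i$ is not exceptional, those positions contribute at most $\alpha\bar d\,s^{k-1}\two g^2=\frac{\bar d}4\two g^2$ to \eqref{eq:embed}. At most $2\bar d$ positions remain, so one of them has $g^2\ge\two g^2/8$, as required.

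It remains to count the exceptional indices. There are none if $B$ is empty. Fix $B$ of size $t\ge1$, and a set of $h>Ct\log n/(\alpha\bar d)$ indices. The number of positions of $\Omega_0$ in their slices that fail to avoid $B$ is binomial, with mean at most $h\bar dt/n\le\alpha\bar dh/6$. It reaches $\alpha\bar dh$ with probability at most $2^{-\alpha\bar dh}$. Since $\alpha\bar dh\ge\frac C2(t+h)\log n$, we can take a union bound over the at most $k(kn)^tn^h$ choices, and then over $t$ and $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outlier}]
Call $x$ \emph{clean} if it avoids $S$. For each $i$ we run the ellipsoid method on $K_i$, after rescaling its nondegenerate sides to length $1$. When the center lies outside $K_i$, we cut with a face of the box. Otherwise the center is the current proposal $z_i$. We may then \emph{feed} the method a violated constraint, meaning a position $x\in\Omega$ with $x_a=i$ and $|\varphi_x(z_i)|>2\tau$, and it cuts accordingly.

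Every point of $z_i^\star+(K_i-z_i^\star)/n$ lies in $K_i$ and satisfies $|\varphi_x|\le2\tau$ for all clean $x$ in the slice. So faces and clean constraints never cut this set. By the usual volume argument, there is $Q=O(r^2\log n)$ such that a run fed only clean constraints makes fewer than $Q$ cuts. We abandon a run if it reaches $Q$ cuts, or if it is fed a constraint that is constant on the box. Neither can happen when all its constraints are clean.

Start with $B=\emptyset$ and work in phases. Let $\cA$ be the set of unfinished indices at the start of a phase. Restart their runs and perform $Q$ rounds of the following steps.
\begin{enumerate}
\item[(1)] Give each running index capacity $1$, and each vertex outside mode $a$ capacity $|\cA|/(2\sigma Q)$.
\item[(2)] Scan the violated constraints of running indices that avoid $B$. Give each the largest weight allowed by the remaining capacity of its index and of its $k-1$ other vertices.
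\item[(3)] Add to $B$ every vertex whose capacity is used up.
\item[(4)] Declare finished every running index whose capacity is not used up, and keep its proposal. For every other running index, the weights form a distribution. Draw one constraint from it and feed it to the run.
\end{enumerate}

If an index has capacity left after step (2), then each of its scanned constraints contains a vertex whose capacity is used up. So after step (3), none of its violated constraints avoids $B$. This remains true as $B$ grows.

In one round, the constraints that are not clean have total weight at most $\sigma\cdot|\cA|/(2\sigma Q)$. So the expected number of indices that are fed such a constraint during the phase is at most $|\cA|/2$. Every other index finishes, since it cannot be fed $Q$ times. The expected number of unfinished indices therefore halves in each phase, and w.h.p.\ none remain after $O(\log n)$ phases.

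The total weight in a round is at most $|\cA|$, so step (3) adds at most $2k\sigma Q$ vertices. Hence $|B|=O(\sigma Q^2\log n)=O(\sigma r^4\log^3n)$. Each of the $O(Q\log n)$ rounds takes time $(m+n)(r\log n)^{O(1)}$.
\end{proof}

\end{document}
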